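\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tF}{\tilde F}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cov}{\mathrm{Cov}}

\title{Population Outcomes Without Prediction:\\ Sharp Sample-Size Thresholds for Generalizing\\ an Experiment over Many Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting an experiment toward a target population requires sampling weights, which cannot be learned when the covariates are too rich. Using population outcomes to predict experimental outcomes lowers variance but leaves this obstacle in place. We show that population outcomes can reduce the required size of the experiment polynomially, even when they are too few to predict anything. Consider binary outcomes, $J$ equally common covariate strata, bounded unknown weights, $n\le J^{1-\delta}$ experimental units, and intervals that must cover the population average treatment effect whatever the effects are. If the effect happens to be affine in baseline risk, $N$ untreated population outcomes give an interval of length $O(J^{1/4}/\sqrt n+1/\sqrt N)$. For nonconstant effects and under a regularity condition, this rate is optimal, and without population outcomes no estimator is uniformly consistent. The upper bound extends to bounded outcomes and linear weight models with $J$ features. In the stratified model, under regularity, intervals can shrink only if the effect is a function of the stratum mean of the population outcome. When this function is continuous and a support condition holds, we determine exactly which polynomial sample sizes suffice, for untreated outcomes and for arbitrary binary proxies. The answer depends on the function only through its polynomial degree.
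\end{abstract}

\section{Introduction}

A policy is usually applied to people who differ from those on whom it was tested. The literature on generalization addresses this gap by identifying the population average treatment effect (PATE) from an experiment, on the assumption that selection into the experiment is ignorable given covariates. The PATE is then estimated by weighting, by outcome modeling, or by both (Cole and Stuart, 2010; Dahabreh et al., 2019).

These methods ask a great deal of the experiment. Ignorability is most credible with many covariates, but then neither the weights nor the conditional effects can be learned from a small sample. For the related problem of confounding adjustment over $J$ strata, Zeng et al.\ (2024) prove that consistent estimation needs nearly $J$ observations. They also show that slightly more than $\sqrt J$ suffice if the effect is the same in every stratum. Constant effects, however, are the case in which there is nothing to generalize.

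Population data often record outcomes as well as covariates. Hartman et al.\ (2015) use these outcomes in placebo tests. Huang, Egami, Hartman and Miratrix (2021) use them to gain precision: their post-residualized weighting fits a predictor in the population and subtracts it from the experimental outcomes. Demirel et al.\ (2024) and Li (2026) also combine experiments with models fitted to observational outcomes. This work raises a more basic question. How much smaller can an experiment be if population outcomes are available, and is their value limited to what they predict?

We show that the saving can be quadratic, and that it can occur when population outcomes have no predictive value at all. We propose an \emph{outcome-anchored interval}. The experiment is used to find a function of the untreated outcome whose conditional mean matches the conditional effect, and to bound the error of that match. The function is then averaged over untreated population outcomes. For bounded outcomes and a linear weight model with $J$ features and known norm bounds, the interval is valid in finite samples whether or not a good match exists (Theorem~\ref{thm:interval}). With binary outcomes, $J$ equal strata, bounded weights and an effect that is affine in baseline risk, it shrinks once $n\gg\sqrt J$ and the number $N$ of population outcomes tends to infinity, however slowly. For regular scenarios with nonconstant effects and $n\le J^{1-\delta}$, its length has the optimal order, and consistent estimation is impossible without population outcomes (Theorem~\ref{thm:rate}).

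We then treat nonlinear effects and proxy outcomes in the same stratified model, with $n=J^a$, $a<1$, and $N=J^b$. Away from critical exponents we identify the limit of the shortest valid interval (Theorem~\ref{thm:limit}). Under regularity, continuity and support conditions we determine exactly when valid intervals can shrink (Theorem~\ref{thm:phase}).

Our approach has several antecedents. Transporting a relative effect with the help of the target's baseline outcomes is studied by Huitfeldt et al.\ (2018), Cinelli and Pearl (2021), Colnet et al.\ (2023) and Wang et al.\ (2024). In that work, stability on some scale is an identifying assumption. Here it affects only the length of the interval. The function we fit resembles the bridge functions of Miao et al.\ (2018). The statistic that checks it is a collision statistic (Goldreich and Ron, 2000), of the kind used with many weak instruments (Mikusheva and Sun, 2022) and for adaptive confidence sets (Robins and van der Vaart, 2006). Our lower bounds use mixtures and moment matching, as in Robins et al.\ (2009), Valiant (2011), Bhattacharya and Valiant (2015), Wu and Yang (2016) and Zeng et al.\ (2024). To our knowledge, the separation in Theorem~\ref{thm:rate} and the thresholds in Theorem~\ref{thm:phase} are new.

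Section~\ref{sec:existing} gives notation and reviews existing estimators. Section~\ref{sec:method} introduces the interval, and Section~\ref{sec:gain} quantifies the gain. Section~\ref{sec:ext} covers nonlinear effects and proxies. All proofs are in the Supplementary Materials.

\subsection{Background}

Huang et al.\ (2021) generalize single sites of the Job Training Partnership Act study, which have between 38 and 1{,}392 adult women each. Dozens of baseline variables are recorded, and the weights match the margins of five. A full cross-classification of even fifteen binary variables would have over 32{,}000 strata, nearly all empty at any one site. This motivates the regime $n\ll J$. Our results are theoretical, and we use job training only as a running example.

\section{Existing Approaches to Generalization}\label{sec:existing}

\subsection{Setup}

Each unit has covariates $X$ and potential outcomes $Y(0),Y(1)\in[0,1]$. Their law is $F$ in the target population and $\tF$ in the experiment. We observe $(X_i,T_i,Y_i)$, with $Y_i=Y_i(T_i)$, for $n$ independent experimental units. The PATE is $\tau=\E_F\{Y(1)-Y(0)\}$.

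We also observe an independent sample $(X_j^*,Y_j^*)$ of $N$ i.i.d.\ population units. The population is \emph{untreated} if $Y^*=Y(0)$. We call $Y^*$ a \emph{proxy} if nothing is assumed about it. A proxy may be a different measure, or a confounded mix of treated and untreated outcomes with treatment unrecorded.

\subsection{Assumptions}

The first two assumptions are standard and hold throughout.

\begin{assumption}[Randomization]\label{a1}
$T_i$ is Bernoulli$(p)$, independent of $(X_i,Y_i(0),Y_i(1))$, with $p\in(0,1)$ known. We write $p_*=\min(p,1-p)$.
\end{assumption}

\begin{assumption}[Ignorability and Positivity]\label{a2}
The law of $(Y(0),Y(1))$ given $X$ is the same under $F$ and $\tF$, and the covariate density ratio $w=dF/d\tF$ exists.
\end{assumption}

Hence $\tau=\E_{\tF}\{w(X)\tau(X)\}$, where $\tau(x)=\E\{Y(1)-Y(0)\mid X=x\}$. We allow a model for $w$ that is far too large to fit.

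\begin{assumption}[High-dimensional Weight Model]\label{a3}
For known features $\Phi(X)\in\R^J$ and a known constant $\Gamma$, we have $\E_{\tF}\Phi\Phi^\top\preceq\Gamma I$ and $w=\gamma^\top\Phi$ for an unknown $\gamma$ with $\|\gamma\|\le\Gamma$.
\end{assumption}

No sparsity is imposed. If $X$ takes $J$ values and $e_x$ is the $x$th unit vector, then $\Phi(x)=\sqrt J e_x$ satisfies Assumption~\ref{a3} whenever $w(x)\le\Gamma$ and $\tF(X=x)\le\Gamma/J$ for all $x$.

\subsection{Estimation of the PATE}

Post-residualized weighting takes a weighted difference in means of $Y_i-\hat g(X_i)$, where $\hat g$ is fitted to the population data. Let $\cov_w(A,B)=\E_F\{w\,(A-\E_FA)(B-\E_FB)\}$. Treating the weights as known, Huang et al.\ (2021, Theorem 2) show that residualizing lowers the asymptotic variance by
\begin{equation}\label{eq:gain}
\frac2p\cov_w(Y(1),\hat g)+\frac2{1-p}\cov_w(Y(0),\hat g)-\frac{\cov_w(\hat g,\hat g)}{p(1-p)}.
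\end{equation}
Because the same $\hat g$ is subtracted in both arms, residualizing does not change the limiting bias caused by wrong weights. When $J\gg n$, that bias is the main problem.

\section{Outcome-Anchored Intervals}\label{sec:method}

\subsection{Setup}

In this section the population is untreated. Choose features $\psi(x,y)$ in a separable Hilbert space, with $\|\psi\|\le1$, and a radius $L$. For $\|\theta\|\le L$ define
\[
h_\theta(x,y)=\langle\theta,\psi(x,y)\rangle,\qquad r_\theta(x)=\tau(x)-\E\{h_\theta(X,Y(0))\mid X=x\}.
\]
For every $\theta$,
\begin{equation}\label{eq:decomp}
\tau=\E_F\,h_\theta(X^*,Y^*)+\E_{\tF}\{w(X)r_\theta(X)\}.
\end{equation}
The first term is a population average and needs no weights. The second is small if $r_\theta$ is small. Let $\rho=\inf_{\|\theta\|\le L}\|r_\theta\|_{L^2(\tF)}$.

\paragraph{Example: Employment.} Suppose training finds work for a fixed share of those who would be unemployed, and costs a fixed share of the others their jobs. The conditional effect then varies with the baseline employment rate, which may be an arbitrary function of $X$. With $\psi(x,y)=(1-y,y)$ and $L=\sqrt2$, we have $\rho=0$ whatever the two shares are.

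\paragraph{Example: Earnings.} Suppose $\E\{Y(1)-Y(0)\mid Y(0),X\}=h(Y(0))$ for an unknown absolutely continuous $h$. Proportional effects and effects concentrated among low earners are special cases. With $\psi(x,y)=(1,\mathbf 1_{[0,y]})/\sqrt2\in\R\oplus L^2[0,1]$, we have $\rho=0$ whenever $h(0)^2+\int h'^2\le L^2/2$.

\subsection{Construction}

The residual
\[
R_i(\theta)=\frac{T_iY_i}{p}-\frac{(1-T_i)\{Y_i+h_\theta(X_i,Y_i)\}}{1-p}
\]
has conditional mean $r_\theta(X_i)$. Therefore
\[
U(\theta)=\frac1{n(n-1)}\sum_{i\ne l}\Phi(X_i)^\top\Phi(X_l)\,R_i(\theta)R_l(\theta)
\]
is unbiased for $D(\theta)=\|\E_{\tF}\Phi(X)r_\theta(X)\|^2$. Table~\ref{tab:steps} summarizes the procedure.

\begin{definition}[Outcome-anchored Interval]\label{def:interval}
Let $\hat\theta$ minimize $U$ over $\|\theta\|\le L$, and put
\[
\Delta=\frac{4\Gamma(1+L^2)}{p_*^2}\cdot\frac{\sqrt{2(n+J)/\alpha}}{n}.
\]
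The interval is
\[
\hat I=\frac1N\sum_{j=1}^Nh_{\hat\theta}(X_j^*,Y_j^*)\ \pm\ \Big[\Gamma\sqrt{\{U(\hat\theta)+\Delta\}_+}+L\sqrt{2/(\alpha N)}\Big].
\]
\end{definition}

\begin{table}[t]
\centering
\begin{tabular}{rl}
\toprule
Step 1: & In the experiment, minimize the quadratic function $U(\theta)$ over a ball.\\
Step 2: & Average $h_{\hat\theta}$ over the population outcomes.\\
Step 3: & Use $U(\hat\theta)$ to bound the bias of this average.\\
\bottomrule
\end{tabular}
\caption{Summary of outcome anchoring. No weights or outcome regressions are estimated.}\label{tab:steps}
\end{table}

\subsection{Validity and Length}

\begin{theorem}[Finite-sample Validity and Length]\label{thm:interval}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, the population is untreated, $n\ge2$ and $N\ge1$. Then $\Pr(\tau\in\hat I)\ge1-\alpha$ for all outcome distributions on $[0,1]$, and
\[
\E|\hat I|\le C\Big\{\rho+\frac{(n+J)^{1/4}}{\sqrt n}+\frac1{\sqrt N}\Big\},
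\]
where $C$ depends only on $(\Gamma,L,p,\alpha)$. If the condition $w=\gamma^\top\Phi$ is weakened to $\sup_\theta|\E_{\tF}(w-\gamma^\top\Phi)r_\theta|\le\eta$, coverage holds after adding $\eta$ to the half-length.
\end{theorem}

Coverage does not depend on $\rho$. A poor choice of $\psi$ gives a long interval that is still valid.

\subsection{Diagnostics}

The statistic $U(\hat\theta)$ measures how much effect heterogeneity the untreated outcome fails to account for. With strata, it involves only pairs of experimental units that share a stratum. The product of the two residuals in such a pair has mean $r_\theta(x)^2$, so errors of opposite sign in different strata cannot cancel. There are about $n^2/J$ such pairs, which explains the threshold $\sqrt J$.

\section{The Gain from Population Outcomes}\label{sec:gain}

\subsection{A Stratified Model}

To state matching lower bounds, let all outcomes be binary and let $X$ be uniform on $\{1,\dots,J\}$ in the population. The analyst knows this distribution. Fix $\Gamma>1$ and $\alpha\in(0,1/2)$. Stratum $x$ has an unknown \emph{type} $(s_x,u_x,v_x,q_x)$, where
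\[
\tF(X=x)\propto s_x\in S=[1/\Gamma,1],\qquad u_x=\E\{Y(0)\mid x\},\quad v_x=\E\{Y(1)\mid x\},\quad q_x=\E(Y^*\mid x).
\]
In the \emph{proxy model}, types range over $\cZ=S\times[0,1]^3$. In the \emph{untreated model}, $q=u$ and $\cZ$ is the box of triples $(s,u,v)$. In both, the weights lie in $[1/\Gamma,\Gamma]$ and Assumption~\ref{a3} holds.

An interval is \emph{honest} if it has coverage at least $1-\alpha$ for every configuration of types in $\cZ^J$. We measure its length in a \emph{scenario} $\Lambda$, a law on $\cZ$ from which the types are drawn independently. Let $P_\Lambda$ be the resulting law of the data. Limits are taken as $J\to\infty$ with $\Lambda$ fixed.

\begin{definition}[Regular Scenario]
Write $\xi=(u,v,q)$. A scenario is regular if $\Lambda(ds,d\xi)=f(s\mid\xi)\,ds\,\nu(d\xi)$ and, for some $c_0>0$, $f\ge c_0$ on $S$ and $v\in[c_0,1-c_0]$.
\end{definition}

Regularity allows selection to depend on the outcome means, but not to be determined by them.

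\subsection{A Quadratic Saving}

\begin{theorem}[Optimal Length With and Without Population Outcomes]\label{thm:rate}
In the untreated model, let $\Lambda$ be regular, with $v-u=\varphi(u)$ for an affine $\varphi$ and with $v-u$ not almost surely constant. Let $2\le n\le J^{1-\delta}$ for a fixed $\delta>0$, and put
\[
\ell=\min\Big\{1,\ \frac{J^{1/4}}{\sqrt n}+\frac1{\sqrt N}\Big\},
\]
with $\ell=1$ if $N=0$. There are constants $c,C>0$ such that, for all large $J$:
\begin{enumerate}
\item[(a)] Some honest interval has expected length at most $C\ell$.
\item[(b)] Every honest interval $I$ satisfies $P_\Lambda(|I|\ge c\ell)\ge(1-2\alpha)/2$.
\item[(c)] If $N=0$, every estimator has $\Pr(|\hat\tau-\tau|\ge c)\ge1/4$ at some configuration with $v_x-u_x=\varphi(u_x)$ for all $x$.
\end{enumerate}
\end{theorem}

For $N\ge1$, part (a) is attained by $\hat I\cap[-1,1]$ with $\psi=(1-y,y)$ and any fixed $L\ge\{\varphi(0)^2+\varphi(1)^2\}^{1/2}$.

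An analyst who has no population outcomes thus needs $J^{1-o(1)}$ experimental units, even knowing $\varphi$ and the population covariate distribution. An analyst who has a growing number of population outcomes needs only $n\gg\sqrt J$, and need not assume that the effect is affine. With binary covariates, $J$ is exponential in their number. In this setting, population outcomes therefore roughly double the number of covariates over which a given experiment can be generalized.

This gain is invisible to diagnostics based on prediction.

\begin{proposition}[No Gain from Residualizing]\label{prop:nogain}
In either stratified model and any scenario, let $N=o(J)$, and let $\hat g$ be any $[0,1]$-valued predictor computed from the population data. Then the variance reduction \eqref{eq:gain} is at most $o_p(1)$.
\end{proposition}

\subsection{Continuous Covariates}

A polynomial gain also occurs without strata.

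\begin{corollary}[Smooth Outcome Means]\label{cor:smooth}
Let $X$ be uniform on $[0,1]^d$ in an untreated population, let $w$ take values in $[1/\Gamma,\Gamma]$, and let outcomes be binary. Suppose their conditional means $u(x)$ and $v(x)$ are $\beta$-H\"older with constant one, where $0<\beta\le1$ and $d>4\beta$.
\begin{enumerate}
\item[(a)] If $N\ge n$, there is an interval, valid over this whole model, whose expected length is $O(n^{-2\beta/(d+4\beta)})$ whenever $v-u=\theta_0(1-u)+\theta_1u$ with $\|\theta\|\le L$.
\item[(b)] If $N=0$, then for every $\delta>0$ and all large $n$, every estimator has error at least $n^{-\beta/d-\delta}$ with probability at least $1/4$, at some law in the model with $v=u/2$.
\end{enumerate}
\end{corollary}

The exponent in (a) exceeds $\beta/d$ by the factor $2d/(d+4\beta)$, which tends to two as $d$ grows.

\section{Extension: Nonlinear Effects and Proxy Outcomes}\label{sec:ext}

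Effects are often modeled as nonlinear functions of baseline risk (Kent et al., 2020), and the population may record only a proxy. We return to the stratified model and take
\[
n=\lceil J^a\rceil,\qquad N=\lceil J^b\rceil,\qquad 0<a<1,\quad b\ge0.
\]

\subsection{The Shortest Honest Interval}

For nonnegative integers $i,j$, define
\[
e(i,j)=1-i(1-a)-j(1-b)_+.
\]
The expected number of strata with at least $i$ experimental and $j$ population units has order $J^{e(i,j)}$. Call $(i,j)$ \emph{visible} if $e(i,j)>0$. Lowering either coordinate of a visible pair gives a visible pair.

For a scenario $\Lambda$, put $\pi=s/\E_\Lambda s$ and $\tau(\Lambda)=\E_\Lambda(v-u)$. Its \emph{visible moments} are
\begin{equation}\label{eq:moments}
\E_\Lambda\big(\pi^i\,u^{l_0}v^{l_1}q^j\big),\qquad l_0+l_1\le i,\quad(i,j)\text{ visible}.
\end{equation}
Let $I^*(\Lambda)$ be the smallest interval containing $\tau(\Lambda')$ for every law $\Lambda'$ on $\cZ$ that has the same visible moments as $\Lambda$.

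\begin{theorem}[Limit of the Shortest Honest Interval]\label{thm:limit}
In either stratified model:
\begin{enumerate}
\item[(a)] There is an honest interval, not depending on $\Lambda$, that for every $\Lambda$ and $\varepsilon>0$ lies within $\varepsilon$ of $I^*(\Lambda)$ with $P_\Lambda$-probability tending to one.
\item[(b)] If $e(i,j)\ne0$ for all $(i,j)$, then for every $\Lambda$ and $\varepsilon>0$, every honest interval satisfies
\[
\liminf_{J\to\infty}P_\Lambda\big(|I|\ge|I^*(\Lambda)|-\varepsilon\big)\ge1-2\alpha.
\]
\end{enumerate}
\end{theorem}

Although the PATE is identified, a small experiment behaves as if it were only partially identified. Every moment that involves the experiment carries a positive power of the selection ratio $\pi$. The PATE carries none. Population outcomes supply the only nonconstant moments with $i=0$.

\subsection{When Population Outcomes Help}

Call $\Lambda$ \emph{generalizable at $(a,b)$} if some honest interval has length tending to zero in $P_\Lambda$-probability.

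\begin{theorem}[Sample-size Thresholds]\label{thm:phase}
Let $\Lambda$ be regular, $0<a<1$ and $b\ge0$.
\begin{enumerate}
\item[(a)] If $v-u$ is not almost surely a function of $q$, then $\Lambda$ is not generalizable at $(a,b)$.
\item[(b)] Suppose $v-u=\varphi(q)$ with $\varphi$ continuous on $[0,1]$. Suppose the support of $q$ is a nondegenerate interval and, in the proxy model, that the support of $(u,q)$ is a nondegenerate rectangle. Let $k$ be the degree of $\varphi$ on the support of $q$, with $k=0$ for constants and $k=\infty$ if $\varphi$ is not a polynomial there.
\begin{enumerate}
\item[(i)] If $k=0$ or $b\ge1$, then $\Lambda$ is generalizable if and only if $a>1/2$.
\item[(ii)] If $k=\infty$ and $b<1$, then $\Lambda$ is not generalizable.
\item[(iii)] If $1\le k<\infty$ and $b<1$, then in the proxy model $\Lambda$ is generalizable if and only if
\begin{equation}\label{eq:proxy}
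a>\tfrac12+k(1-b).
\end{equation}
In the untreated model it is generalizable if and only if $b>1-1/k$ and
\begin{equation}\label{eq:untreated}
a>\min\Big\{\tfrac12+(k-1)(1-b),\ 1-\tfrac1{2k}\Big\}.
\end{equation}
\end{enumerate}
\end{enumerate}
The interval of Theorem~\ref{thm:limit}(a) shrinks in every generalizable case of (b). This sufficiency does not need regularity or the support conditions.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Effect as a function of $q$ & Untreated outcome & Proxy outcome\\
\midrule
Constant & $a>1/2$ & $a>1/2$\\
Degree one & $b>0$, $a>1/2$ & $a>3/2-b$\\
Degree two & $b>1/2$, $a>\min(3/2-b,\,3/4)$ & $a>5/2-2b$\\
Not a polynomial & never & never\\
\bottomrule
\end{tabular}
\caption{When honest intervals shrink, for $a,b<1$, under the conditions of Theorem~\ref{thm:phase}.}\label{tab:phase}
\end{table}

Table~\ref{tab:phase} lists the first cases. Three consequences stand out.

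First, the scale of the effect matters. If $a>1/2$, a constant risk ratio can be generalized with $N=J^b$ untreated outcomes for any $b>0$. A constant odds ratio other than one makes $\varphi$ nonpolynomial and requires $b\ge1$. The familiar contrast between these collapsible and noncollapsible measures (Colnet et al., 2023) thus appears as a polynomial gap in sample size.

Second, a proxy that is not trusted at all can still help. For $k=1$, the condition is $nN\gg J^{3/2}$ on the polynomial scale. This holds for $a=0.7$ and $b=0.9$, where Proposition~\ref{prop:nogain} shows that residualizing gains nothing.

Third, part (a) limits what any amount of population data can do. If strata with the same population outcome mean have different effects, the experiment must have $J^{1-o(1)}$ units.

\section{Conclusion}

When sampling weights are known, residualizing turns the predictive power of population outcomes into lower variance. When the weights cannot be learned, population outcomes have a second use: they report population averages of outcome regressions that are too complex to estimate. An experiment of size slightly above $\sqrt J$ can check whether the effect is an affine function of the baseline regression. In the binary stratified model, under the conditions of Theorem~\ref{thm:phase}, checks of this kind and their polynomial analogues are the only route to shrinking intervals at $n=J^a$ with $a<1$.

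The results have limits. They rely on ignorability and on a known bound $\Gamma$. The exact thresholds are proved for binary outcomes and equally common strata. The constants in Definition~\ref{def:interval} come from Markov's inequality and would need tightening for applied work.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhattacharya, B. and Valiant, G. (2015). Testing closeness with unequal sized samples. \emph{NeurIPS}.

Cinelli, C. and Pearl, J. (2021). Generalizing experimental results by leveraging knowledge of mechanisms. \emph{Eur. J. Epidemiol.} 36.

Cole, S. and Stuart, E. (2010). Generalizing evidence from randomized clinical trials to target populations. \emph{Am. J. Epidemiol.} 172.

Colnet, B., Josse, J., Varoquaux, G. and Scornet, E. (2023). Risk ratio, odds ratio, risk difference\dots\ Which causal measure is easier to generalize? arXiv:2303.16008.

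Dahabreh, I., Robertson, S., Tchetgen Tchetgen, E., Stuart, E. and Hern\'an, M. (2019). Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. \emph{Biometrics} 75.

Demirel, I., Alaa, A., Philippakis, A. and Sontag, D. (2024). Prediction-powered generalization of causal inferences. \emph{ICML}.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. ECCC TR00-020.

Hartman, E., Grieve, R., Ramsahai, R. and Sekhon, J. (2015). From sample average treatment effect to population average treatment effect on the treated. \emph{J. R. Stat. Soc. A} 178.

Huang, M., Egami, N., Hartman, E. and Miratrix, L. (2021). Leveraging population outcomes to improve the generalization of experimental results. arXiv:2111.01357.

Huitfeldt, A., Goldstein, A. and Swanson, S. (2018). The choice of effect measure for binary outcomes: Introducing counterfactual outcome state transition parameters. \emph{Epidemiol. Methods} 7.

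Karlin, S. and Studden, W. (1966). \emph{Tchebycheff Systems}. Interscience.

Kent, D. et al.\ (2020). The Predictive Approaches to Treatment effect Heterogeneity (PATH) statement. \emph{Ann. Intern. Med.} 172.

Li, H. (2026). Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.

Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40.

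Wang, G., Levis, A., Steingrimsson, J. and Dahabreh, I. (2024). Causal inference under transportability assumptions for conditional relative effect measures. arXiv:2402.02702.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory} 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\par}

\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs and Derivations}

\subsection{Comparison of Scenarios}

We first collect the tools for the lower bounds. They apply to both stratified models. Constants may depend on $(\Lambda,\Gamma,p,\alpha,\delta)$ and on other fixed quantities, but not on $(n,N,J)$.

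\begin{lemma}[Indistinguishable Scenarios]\label{lem:two}
Let $\Lambda_1,\Lambda_2$, which may depend on $J$, satisfy $\TV(P_\Lambda,P_{\Lambda_l})\le\zeta_l$. If $\varepsilon_J\sqrt J\to\infty$, every honest interval satisfies
\[
P_\Lambda\big\{|I|\ge|\tau(\Lambda_1)-\tau(\Lambda_2)|-2\varepsilon_J\big\}\ge1-2\alpha-\zeta_1-\zeta_2-o(1).
\]
\end{lemma}

\begin{proof}
Under $\Lambda_l$, the PATE is an average of $J$ independent variables in $[-1,1]$ with mean $\tau(\Lambda_l)$. By honesty and Chebyshev's inequality, $I$ meets $[\tau(\Lambda_l)\pm\varepsilon_J]$ with $P_{\Lambda_l}$-probability at least $1-\alpha-o(1)$. Its $P_\Lambda$-probability is smaller by at most $\zeta_l$. Intersect the two events.
\end{proof}

\paragraph{Poisson sampling.} Fix $M\ge2\Gamma$, and put $\lambda=Mn/J$ and $\mu=MN/J$. Give each stratum independent Poisson numbers of experimental and population units, with means $\lambda\pi$ and $\mu$. Here $\pi=s/\E_\Lambda s\in[1/\Gamma,\Gamma]$.

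A stratum's record consists of a list $\omega$ of $i$ pairs $(T,Y)$ and a list $\omega^*$ of $j$ population outcomes. The $J$ records are independent, with mass function
\begin{equation}\label{eq:record}
Q_\Lambda(\omega,\omega^*)=\E_\Lambda\big\{\Poi_i(\lambda\pi)A_\omega(u,v)\,\Poi_j(\mu)B_{\omega^*}(q)\big\},\qquad\Poi_i(x)=e^{-x}x^i/i!.
\end{equation}
Here $A_\omega$ and $B_{\omega^*}$ are the mass functions of the lists given their lengths. They are polynomials of total degree at most $i$ and $j$.

Pool the units, order them at random, and keep the first $n$ experimental and $N$ population units. Given the types, this reproduces the original data unless there are too few units. A Poisson variable with mean $m\ge2n$ is below $n$ with probability at most $4/m$, and likewise for $N$. So a shortfall has probability at most $8\Gamma/M$. It follows that
\begin{equation}\label{eq:tv}
\TV(P_\Lambda,P_{\Lambda'})\le\frac{16\Gamma}M+\min\Big\{J\|Q_\Lambda-Q_{\Lambda'}\|_1,\ \sqrt{JH^2(Q_\Lambda,Q_{\Lambda'})}\Big\},
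\end{equation}
where $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. If $Q'-Q=G+E$, then
\begin{equation}\label{eq:hell}
H^2(Q,Q')\le4\sum G^2/Q+2\|E\|_1 .
\end{equation}
Indeed, each summand of $H^2$ is at most both $(G+E)^2/Q$ and $|G+E|$. Use the first bound where $|E|\le|G|$ and the second elsewhere.

\paragraph{A perturbation of selection.} For $K\ge1$, linear independence of $1,s,\dots,s^K$ gives a polynomial $\chi$ with
\begin{equation}\label{eq:chi}
\int_S\chi(s)\,ds=1,\qquad\int_Ss^i\chi(s)\,ds=0\quad(1\le i\le K).
\end{equation}
Let $\Lambda$ be regular and let $g(\xi)$ be bounded with $\E_\nu g=0$. For small $t>0$,
\begin{equation}\label{eq:tilt}
\Lambda'(ds,d\xi)=\{f(s\mid\xi)+t\chi(s)g(\xi)\}\,ds\,\nu(d\xi)
\end{equation}
is a scenario. It is absolutely continuous with respect to $\Lambda$, has the same mean of $s$, and satisfies $\tau(\Lambda')-\tau(\Lambda)=t\,\E_\nu\{(v-u)g\}$.

\begin{lemma}[Two Local Alternatives]\label{lem:local}
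Let $\Lambda$ be regular, $n\le J^{1-\delta}$ and $\zeta>0$. For each of the following gaps there is a constant $c>0$ such that, for all large $J$, some $\Lambda'$ attains the gap and has $\TV(P_\Lambda,P_{\Lambda'})\le\zeta$:
\begin{enumerate}
\item[(i)] $\tau(\Lambda')-\tau(\Lambda)=c\min(1,J^{1/4}/\sqrt n)$;
\item[(ii)] $\tau(\Lambda')-\tau(\Lambda)=c/\sqrt{N+1}$ with $\Lambda'\ll\Lambda$, provided $v-u$ is not almost surely constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $M$ with $16\Gamma/M\le\zeta/2$, and $K$ with $(K+1)\delta>1$. Expanding the exponential and using \eqref{eq:chi} gives
\begin{equation}\label{eq:eps}
\int_S\chi(s)\Poi_i(\lambda\pi)\,ds=\mathbf 1\{i=0\}+\epsilon_i,\qquad\sum_i(1+i)|\epsilon_i|\le C\sum_{m>K}(1+m)\frac{(2\Gamma\lambda)^m}{m!}=o(1/J).
\end{equation}

(i) Let $\Lambda'$ be the law under $\Lambda$ of $(s,u,v+d,q)$, where $d=t\chi(s)/f(s\mid\xi)$. We have $|d|\le Ct\le c_0$ for small $t$, so this is a scenario, and $\tau(\Lambda')-\tau(\Lambda)=t$.

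Revealing the original $\xi$ can only increase the Hellinger distance. Given $\xi$, the population list is independent of the experimental list and has the same law in both scenarios. It therefore suffices to compare the conditional laws $Q,Q'$ of the experimental list, uniformly in $\xi$. For a list of length $i$,
\[
A_\omega(u,v+d)=A_\omega(u,v)\prod_{l=1}^i(1+d\sigma_l),\qquad\sigma_l\in\{0,\ 1/v,\ -1/(1-v)\},
\]
so $|\sigma_l|\le1/c_0$. The terms linear in $d$ contribute to $Q'-Q$ the amount
\[
E(\omega)=t\,\epsilon_iA_\omega(u,v)\sum_l\sigma_l .
\]
This uses \eqref{eq:eps} and the fact that the sum is empty when $i=0$. Thus $\|E\|_1=o(1/J)$.

The remaining contribution $G$ is zero for $i\le1$, and $|G(\omega)|\le C2^it^2Q(\omega)$ otherwise. Hence
\[
\sum G^2/Q\le Ct^4\sum_{i\ge2}(4\Gamma\lambda)^i/i!\le Ct^4\lambda^2.
\]
By \eqref{eq:hell}, $JH^2\le Ct^4n^2/J+o(1)$. Take $t=c\min(1,J^{1/4}/\sqrt n)$ with $c$ small, and apply \eqref{eq:tv}.

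(ii) Use \eqref{eq:tilt} with $g=v-u-\tau(\Lambda)$. The gap is $t\E_\nu g^2>0$. By \eqref{eq:eps}, $Q_{\Lambda'}-Q_\Lambda=G+E$, where $\|E\|_1=o(1/J)$ and
\[
G(\omega,\omega^*)=t\,\mathbf 1\{i=0\}\,\Poi_j(\mu)\,\E_\nu\{gB_{\omega^*}(q)\}.
\]
This vanishes for $j=0$, and $|G|\le t\|g\|_\infty e^{\Gamma\lambda}Q_\Lambda$ everywhere. The probability that $j\ge1$ is at most $\mu$, so $\sum G^2/Q_\Lambda\le Ct^2\mu$. Hence $JH^2\le Ct^2N+o(1)$. Take $t$ to be a small multiple of $1/\sqrt{N+1}$.
\end{proof}

\begin{lemma}[Moment Matching]\label{lem:match}
In the setting of Section~\ref{sec:ext}, let $\Lambda$ and $\Lambda'$ have the same visible moments.
\begin{enumerate}
\item[(i)] If no $e(i,j)$ is zero, then $\TV(P_\Lambda,P_{\Lambda'})\to0$.
\item[(ii)] If $\E_\Lambda s=\E_{\Lambda'}s$ and $\tau(\Lambda)\ne\tau(\Lambda')$, then $\Lambda$ is not generalizable, whether or not some $e(i,j)$ is zero.
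\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa\le2$ be the $L^1$ distance between the two laws of $(\pi,u,v,q)$. Expanding the exponential in \eqref{eq:record},
\[
Q_\Lambda(\omega,\omega^*)=\sum_{m\ge i}\frac{(-1)^{m-i}\lambda^m}{i!\,(m-i)!}\,\Poi_j(\mu)\,\E_\Lambda(\pi^mA_\omega B_{\omega^*}).
\]
If $(m,j)$ is visible, the expectation is a linear combination of visible moments, so it is the same under $\Lambda'$. Otherwise, its absolute change, summed over all lists of lengths $i$ and $j$, is at most $\kappa\Gamma^m$. Summing over $i\le m$ gives
\[
J\|Q_\Lambda-Q_{\Lambda'}\|_1\le\kappa J\sum_{e(m,j)\le0}\frac{(2\Gamma\lambda)^m}{m!}\Poi_j(\mu)\le\kappa\exp(6\Gamma M)\,J^{e_*},
\]
where $e_*$ is the largest nonpositive value of $e$. For the last step, use $\lambda\le2MJ^{a-1}$. If $b<1$, also use $\Poi_j(\mu)\le(2MJ^{b-1})^j/j!$. If $b\ge1$, then $e$ does not depend on $j$, and the Poisson probabilities sum to one.

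In case (i), $e_*<0$. Let $J\to\infty$ and then $M\to\infty$ in \eqref{eq:tv}.

In case (ii), the mixture $\Lambda_t=(1-t)\Lambda+t\Lambda'$ has the same mean of $s$ and the same visible moments as $\Lambda$, with $\kappa\le2t$. Choose $M$ large and then $t>0$ small, so that $\TV(P_\Lambda,P_{\Lambda_t})\le(1-2\alpha)/2$ for all $J$. The gap $\tau(\Lambda_t)-\tau(\Lambda)$ is a nonzero constant. Apply Lemma~\ref{lem:two} to $\Lambda$ and $\Lambda_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interval}}

Write $R_i(\theta)=\langle(1,\theta),Z_i\rangle$, where
\[
Z_i=\Big(\frac{T_iY_i}p-\frac{(1-T_i)Y_i}{1-p},\ -\frac{(1-T_i)\psi(X_i,Y_i)}{1-p}\Big),\qquad\|Z_i\|^2\le z^2:=2/p_*^2.
\]
Then $U(\theta)=\langle(1,\theta)\otimes(1,\theta),\mathbf U\rangle$, where $\mathbf U$ is the Hilbert-valued U-statistic with kernel
\[
W=\Phi(X_1)^\top\Phi(X_2)\,(Z_1\otimes Z_2+Z_2\otimes Z_1)/2 .
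\]
Let $\Sigma=\E_{\tF}\Phi\Phi^\top$. We have $\E\|W\|^2\le z^4\operatorname{tr}\Sigma^2\le z^4\Gamma^2J$. By Cauchy--Schwarz, every square-integrable scalar $V$ satisfies
\begin{equation}\label{eq:bessel}
\|\E_{\tF}\Phi V\|^2\le\Gamma\,\E_{\tF}V^2.
\end{equation}
Applying this to the coordinates $Z^{(l)}$ of $Z$ in an orthonormal basis,
\[
\E\|\E(W\mid X_1,Z_1)\|^2\le z^2\sum_l\E\big\{\Phi(X_1)^\top\E(\Phi Z^{(l)})\big\}^2\le z^4\Gamma^2 .
\]
Hoeffding's variance formula for U-statistics, summed over coordinates, now gives
\[
\E\|\mathbf U-\E\mathbf U\|^2\le\frac{4z^4\Gamma^2}n+\frac{2z^4\Gamma^2J}{n(n-1)}\le\frac{4z^4\Gamma^2(n+J)}{n^2}.
\]
Thus $\Xi=\sup_\theta|U(\theta)-D(\theta)|\le(1+L^2)\|\mathbf U-\E\mathbf U\|$ satisfies $\E\Xi^2\le\alpha\Delta^2/2$.

The population sample mean of $\psi$ has mean squared error at most $1/N$. By Markov's inequality, with probability at least $1-\alpha$, we have $\Xi\le\Delta$ and the sample mean of every $h_\theta$ is within $L\sqrt{2/(\alpha N)}$ of its expectation. On this event, the second term of \eqref{eq:decomp} at $\theta=\hat\theta$ is at most
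\[
\|\gamma\|\sqrt{D(\hat\theta)}+\eta\le\Gamma\sqrt{\{U(\hat\theta)+\Delta\}_+}+\eta
\]
in absolute value, where $\eta=0$ under Assumption~\ref{a3}. This proves coverage.

By \eqref{eq:bessel}, $U(\hat\theta)\le\inf_\theta D(\theta)+\Xi\le\Gamma\rho^2+\Xi$. Since $\E\Xi\le\Delta$, Jensen's inequality gives
\[
\E|\hat I|\le2\Gamma\sqrt{\Gamma\rho^2+2\Delta}+2L\sqrt{2/(\alpha N)},
\]
which implies the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

(a) If $N=0$, use $[-1,1]$. Otherwise $\theta=(\varphi(0),\varphi(1))$ gives $r_\theta=0$. Apply Theorem~\ref{thm:interval} conditionally on the types, and use $n\le J$.

(b) Take $\zeta=(1-2\alpha)/4$ in Lemma~\ref{lem:local}. The gap in its part (i) is at least $cJ^{-1/4}$. Lemma~\ref{lem:two}, with $\Lambda_1=\Lambda$, $\Lambda_2=\Lambda'$ and $\varepsilon_J=J^{-1/3}$, then gives a lower bound of order $\min(1,J^{1/4}/\sqrt n)$ with the required probability. If $N\le\sqrt J$, part (ii) gives a lower bound of order $1/\sqrt{N+1}$ in the same way. If $N>\sqrt J$, then $1/\sqrt N\le J^{-1/4}\le J^{1/4}/\sqrt n$, and the first bound suffices. In each case the larger bound has order $\ell$.

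(c) For $N=0$, Lemma~\ref{lem:local}(ii) gives $\Lambda'\ll\Lambda$ with a constant gap $c'>0$ and $\TV(P_\Lambda,P_{\Lambda'})\le1/4$. The events $|\hat\tau-\tau(\Lambda)|<c'/2$ and $|\hat\tau-\tau(\Lambda')|<c'/2$ are disjoint. So one of them fails with probability at least $3/8$ under its own scenario. The PATE concentrates at the scenario mean, so $|\hat\tau-\tau|\ge c'/3$ has probability at least $1/4$ in that scenario for large $J$. Both scenarios satisfy $v-u=\varphi(u)$ almost surely. Hence the bound holds at some configuration with this property. \qed

\subsection{Proof of Proposition~\ref{prop:nogain}}

Let bars denote averages over strata, so that $w_x=\bar s/s_x$. Put $V_x=(\E_\Lambda s)(u_x-\E_\Lambda u)/s_x$ and $G_x=\hat g(x)-J^{-1}\sum_{x'}\hat g(x')$. The law of large numbers and $\sum_xG_x=0$ give
\[
\cov_w(Y(0),\hat g)=\frac1J\sum_xw_x(u_x-\bar u)G_x=\frac1J\sum_x(V_x-\E V_x)G_x+o_p(1).
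\]
Condition on the population data and on $\hat g$. The strata that appear in these data contribute $O(N/J)$. In the other strata, the $V_x$ remain independent and bounded with their original law, so they contribute $O_p(J^{-1/2})$. The same argument applies to $Y(1)$. The last term of \eqref{eq:gain} is nonpositive. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

(a) Divide $[0,1]^d$ into $J\asymp n^{2d/(d+4\beta)}$ equal cubes, so that $J\gtrsim n$. Let $\Phi$ be $\sqrt J$ times the vector of cube indicators. Choose $\gamma$ so that $\gamma^\top\Phi=F(B)/\tF(B)$ on each cube $B$. Then $\|\gamma\|\le\Gamma$ and $\Sigma\preceq\Gamma I$.

The function $w-\gamma^\top\Phi$ has $\tF$-mean zero on each cube and $L^1(\tF)$ norm at most two. With $\psi=(1-y,y)$, every $r_\theta$ varies by $O(J^{-\beta/d})$ within a cube. Theorem~\ref{thm:interval} therefore applies with $\eta=O(J^{-\beta/d})$. When $\rho=0$, the expected length is
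\[
O\big(J^{1/4}/\sqrt n+J^{-\beta/d}+N^{-1/2}\big)=O\big(n^{-2\beta/(d+4\beta)}\big).
\]

(b) Use $J\asymp n^{1+\delta}$ cubes, identified with strata. Let $\kappa(x)$ be the $\beta$th power of the distance from $x$ to the boundary of its cube. Given stratified data, place each unit uniformly in its cube and multiply its outcome by an independent Bernoulli$(\kappa(X))$ variable.

The new outcome means are $\kappa(x)$ times the stratum means. They are $\beta$-H\"older with constant one, and the relation $v=u/2$ is preserved. The weights are unchanged, and the PATE is multiplied by the known constant $\int\kappa\asymp J^{-\beta/d}$.

Apply Theorem~\ref{thm:rate}(c) with $s$ uniform on $S$, $u$ independently uniform on $[1/4,3/4]$, and $v=u/2$. Every estimator then has error at least $cJ^{-\beta/d}$ with probability at least $1/4$ at some such law. This exceeds $n^{-\beta/d-\delta}$ for large $n$. \qed

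\subsection{Proof of Theorem~\ref{thm:limit}}

(a) Use only $N'=\min(N,J)$ population units. Fix a configuration, and let $\Lambda_J$ be the empirical law of its types. Then $\tau=\tau(\Lambda_J)$.

Consider a moment \eqref{eq:moments} with $(i,j)\ne(0,0)$. For an ordered tuple of $i$ distinct experimental units and $j$ distinct population units, form
\[
J^{i+j-1}\,\mathbf 1\{\text{all lie in one stratum}\}\prod_{r=1}^{l_0}\frac{(1-T_r)Y_r}{1-p}\prod_{r=l_0+1}^{l_0+l_1}\frac{T_rY_r}p\prod_{r=1}^jY^*_r .
\]
Its average over all tuples is unbiased for that moment of $\Lambda_J$.

Disjoint tuples are independent. The fraction of pairs of tuples that share $i'$ experimental and $j'$ population units is at most $Cn^{-i'}N'^{-j'}$. If $(i',j')\ne(0,0)$, the product of the two terms vanishes unless all $2(i+j)-i'-j'$ units lie in one stratum. Its expectation is therefore at most $CJ^{i'+j'-1}$. The variance of the average is thus at most
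\[
C\sum_{i'\le i,\ j'\le j}J^{-e(i',j')}\le C'J^{-e(i,j)},
\]
where $C'$ depends only on $(i,j,\Gamma,p)$.

Enumerate these moments as $\mathcal M_1,\mathcal M_2,\dots$, with estimators $\hat{\mathcal M}_m$ and variance bounds $\sigma_m^2$. Omit any for which there are too few units to form a tuple. Report the convex hull of
\[
\Big\{\tau(\Lambda'):\ |\mathcal M_m(\Lambda')-\hat{\mathcal M}_m|\le\sigma_m\sqrt{2^m/\alpha}\ \text{ for all retained }m\Big\}.
\]
By Chebyshev's inequality and a union bound, $\Lambda_J$ satisfies all the constraints with probability at least $1-\alpha$. The interval is therefore honest.

The laws on $\cZ$ form a weakly compact set, on which $\tau(\cdot)$ and every $\mathcal M_m$ are continuous. Given $\Lambda$ and $\varepsilon$, there are therefore $m_0$ and $\varepsilon'>0$ with the following property: if $|\mathcal M_m(\Lambda')-\mathcal M_m(\Lambda)|\le\varepsilon'$ for all $m\le m_0$, then $\tau(\Lambda')$ is within $\varepsilon$ of $I^*(\Lambda)$. Otherwise a subsequential limit would contradict the definition of $I^*(\Lambda)$. Each fixed visible moment is eventually retained, with $\sigma_m\to0$ and $\hat{\mathcal M}_m\to\mathcal M_m(\Lambda)$ in $P_\Lambda$-probability. This proves (a).

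(b) By compactness, the endpoints of $I^*(\Lambda)$ are attained by laws $\Lambda_1,\Lambda_2$ with the same visible moments as $\Lambda$. Apply Lemma~\ref{lem:match}(i) to each, and then Lemma~\ref{lem:two}. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}

When $k<\infty$, replace $\varphi$ by the polynomial that agrees with it on the support of $q$. Put $R=v-u-\varphi(q)$.

\paragraph{Step 1: Sufficiency.} Let $\Lambda'$ have the same visible moments as $\Lambda$. Suppose these moments determine $\E\varphi(q)$, and determine $\E(\pi^iR^2)$ for some $i$. The second quantity is zero under $\Lambda$. Since $\pi>0$, we get $R=0$ almost surely under $\Lambda'$, and so $\tau(\Lambda')=\E_{\Lambda'}\varphi(q)=\tau(\Lambda)$. Then $I^*(\Lambda)$ is a point, and Theorem~\ref{thm:limit}(a) gives a shrinking interval. We check the supposition in each case.

If $k=0$ and $a>1/2$, then $(2,0)$ is visible, which suffices. If $b\ge1$ and $a>1/2$, then $(2,j)$ and $(0,j)$ are visible for all $j$. The supposition follows by approximating $\varphi$ uniformly with polynomials.

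Now let $1\le k<\infty$ and $b<1$. Inequality \eqref{eq:proxy} says that $(2,2k)$ is visible. This determines $\E(\pi^2R^2)$. It also makes $(0,k)$ visible, which determines $\E\varphi(q)$.

In the untreated model, $b>1-1/k$ says that $(0,k)$ is visible. Inequality \eqref{eq:untreated} says that $(2,2k-2)$ or $(2k,0)$ is visible. Here $q=u$, and each monomial $u^lv^{l_1}$ of $R^2$ has $l_1\le2$ and $l+l_1\le2k$. If $(2,2k-2)$ is visible, write $l=l_0+j$ with $l_0\le2-l_1$ and $j\le2k-2$. This shows that $\E(\pi^2R^2)$ is determined. If $(2k,0)$ is visible, then $\E(\pi^{2k}R^2)$ is determined.

\paragraph{Step 2: The effect must be expressible in population moments.} Choose $K\ge1/(1-a)$ in \eqref{eq:chi}. The perturbation \eqref{eq:tilt} then preserves every visible moment with $i\ge1$. It preserves those with $i=0$ if $\E_\nu(gq^j)=0$ whenever $(0,j)$ is visible.

In part (a), take $g=v-u-\E_\nu(v-u\mid q)$. If instead $b<1$ and either $k=\infty$ or $(0,k)$ is not visible, take $g$ to be $\varphi(q)$ minus its $L^2(\nu)$ projection onto the finitely many visible powers of $q$. This is nonzero because $\varphi$ is continuous and is not a combination of those powers on the support of $q$.

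In each case $g$ is bounded, and $\tau(\Lambda')-\tau(\Lambda)=t\E_\nu g^2>0$. Lemma~\ref{lem:match}(ii) proves (a), (b)(ii), and the necessity of $b>1-1/k$. The necessity of $a>1/2$ in (b)(i) follows from Lemmas~\ref{lem:local}(i) and~\ref{lem:two}.

\paragraph{Step 3: No nonnegative polynomial certifies the relation.} It remains to treat $1\le k<\infty$ and $b<1$ when \eqref{eq:proxy}, or respectively \eqref{eq:untreated}, fails. Let $\mathcal V$ be the span of the polynomials $s^iu^{l_0}v^{l_1}q^j$ with $l_0+l_1\le i$ and $(i,j)$ visible. In the untreated model, substitute $q=u$. This space is finite-dimensional and contains $1$ and $s$. We claim that no nonzero $P\in\mathcal V$ satisfies both $P\ge0$ on $\cZ$ and $\E_\Lambda P=0$.

Such a $P$ would vanish on the support of $\Lambda$. There $v$ is interior to $[0,1]$, so nonnegativity forces $\partial_vP=0$ as well. By regularity and the support conditions, the restrictions of $P$ and $\partial_vP$ to the surface $v=u+\varphi(q)$ vanish on an open set of the remaining variables. They are polynomials, so they vanish identically. Taylor expansion in $v$ then shows that $R^2$ divides $P$.

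Write $P=\sum_is^iP_i$. Since $R$ does not involve $s$, $R^2$ divides each $P_i$. Choose $i$ with $P_i\ne0$. Its degree in $v$ is at least two, so $i\ge2$.

In the proxy model, $P_i$ has degree at least $2k$ in $q$. Hence $(2,2k)$ is visible, which is \eqref{eq:proxy}.

In the untreated model, $P_i$ has total degree at least $2k$ in $(u,v)$. Hence some visible pair has $i\ge2$ and $i+j\ge2k$. After lowering coordinates, we may assume $i+j=2k$ and $2\le i\le2k$. The function $e$ is affine along this segment, so one of its endpoints $(2,2k-2)$ and $(2k,0)$ is visible. This is \eqref{eq:untreated}.

In both models we have a contradiction, which proves the claim.

\paragraph{Step 4: Construction of an alternative.} We use the classical geometry of moment spaces (Karlin and Studden, 1966). Let $1,f_1,\dots,f_r$ be a basis of $\mathcal V$, and write $m(\Lambda')=(\E_{\Lambda'}f_l)_{l\le r}$. These vectors form a compact convex set as $\Lambda'$ ranges over the laws on $\cZ$. A supporting hyperplane at $m(\Lambda)$ would give a polynomial excluded by Step 3. Hence $m(\Lambda)$ is an interior point.

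Let $\Upsilon$ be the uniform law on the box $\cZ$. By interiority, for some $t\in(0,1)$ and some law $\Lambda_0$,
\[
m(\Lambda)=(1-t)\,m(\Lambda_0)+t\,m(\Upsilon).
\]
Every polynomial in $\mathcal V$ is free of $v$ when evaluated at $s=0$. So $v-u\notin\mathcal V$, as a polynomial and hence as a function on the box. Let $g\ne0$ be $v-u$ minus its $L^2(\Upsilon)$ projection onto $\mathcal V$. For small $\varepsilon>0$,
\[
\Lambda_\pm=(1-t)\Lambda_0+t(1\pm\varepsilon g)\Upsilon
\]
are laws on $\cZ$ that agree with $\Lambda$ on all of $\mathcal V$. They therefore share its mean of $s$ and its visible moments. Moreover,
\[
\tau(\Lambda_+)-\tau(\Lambda_-)=2t\varepsilon\,\E_\Upsilon g^2>0,
\]
so at least one of these two values differs from $\tau(\Lambda)$. By Lemma~\ref{lem:match}(ii), $\Lambda$ is not generalizable. \qed

\end{document}
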